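# Accurate Unbiased Estimators Exist for Any Stopping Rule (but Not for Every Bandit Algorithm)

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical trials, simulations and learning agents often let the data decide how much more data to collect, and this biases the sample mean. Exactly unbiased alternatives have existed since the 1940s, but their general guarantee reflects only the observations that are certain to be taken, possibly just one. We settle whether exact unbiasedness must cost accuracy. For *any* known stopping rule $N$, we construct an unbiased estimator with mean squared error $O(\nu\log(e/\nu))$ on sub-Gaussian data, where $\nu=\mathbb E[1/N]$. No estimator, biased or not, has a better worst-case rate. When $N$ concentrates, the estimator also attains the sequential Cramér–Rao bound asymptotically. It is built by recursively applying the permutation weights of non-exchangeable conformal prediction. The same weights give an unbiased, asymptotically efficient estimator for every arm of the fixed-horizon UCB algorithm. In contrast, there is a two-armed bandit algorithm under which no unbiased estimator improves on a single observation.

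## 1. Introduction

Adaptive data collection saves patients, samples and computing time. A trial stops once its evidence is strong, and a bandit algorithm abandons an arm once it looks poor. In both cases the sample size depends on the observed values, so the sample mean is biased. This matters most when many estimates are pooled, because averaging reduces noise but leaves a shared bias intact.

The classical remedy is to average the first observation over all histories consistent with the final data (Girshick et al., 1946; Blackwell, 1947). The result is unbiased and no less accurate than the first observation. Wolfowitz (1947) proved a lower bound of $\sigma^2/\mathbb EN$ on the variance of regular unbiased estimators in the Gaussian and Bernoulli families. The gap between $\sigma^2$ and $\sigma^2/\mathbb EN$ has been studied for particular designs, but we know of no general answer to the following question:

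> After adaptive data collection, is there an exactly unbiased estimator whose accuracy reflects the amount of data actually collected?

The question is usually discussed as a trade-off between bias and variance (Hadad et al., 2021; Robertson et al., 2023), rather than posed as a named conjecture. We answer it using an observation of Prinster et al. (2024). For any joint distribution, the unordered sample determines explicit probabilities for its possible orderings, and under a known collection rule the unknown distribution cancels from them. Our contributions are as follows.

- **For every stopping rule, the answer is yes.** One estimator, with no tuning parameters, is exactly unbiased and has the optimal worst-case risk up to a universal constant (Theorems 4.1 and 4.3). For bounded rules, an unbiased Monte Carlo version runs in polynomial expected time.
- **For bandit algorithms, the answer depends on the algorithm.** It is yes for fixed-horizon UCB, with the sharp asymptotic constant (Theorem 5.1). It is no in general, already for two Bernoulli arms (Theorem 5.2).

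## 2. Background

### 2.1. Estimation After Optional Stopping

Let $Z_1,Z_2,\dots$ be IID from an unknown distribution $P$ on a standard Borel space. For a measurable function $g$, write $X_i=g(Z_i)$, $\mu=\mathbb EX_1$, $\sigma^2=\operatorname{Var}X_1$ and $\bar X_n=n^{-1}\sum_{i\le n}X_i$. We call $X_1$ *$s$-sub-Gaussian* if $\mathbb Ee^{\lambda(X_1-\mu)}\le e^{\lambda^2s^2/2}$ for all real $\lambda$.

A *stopping rule* is a random integer $N\ge1$ satisfying
$$\mathbb P\{N\ge n\mid Z_1,Z_2,\dots\}=\rho_n(Z_1,\dots,Z_{n-1}),$$
where the functions $\rho_n$ are known and do not depend on $P$. The rule may be randomized and may depend on the order of the data. We assume $N<\infty$ almost surely, and we observe $Z_1,\dots,Z_N$.

Accuracy will be measured through
$$\nu=\mathbb E[1/N],\qquad \nu_m=\mathbb E\big[N^{-1}\mathbf 1\{N<m\}\big],\qquad \psi(x)=x\log(e/x).$$
With $\psi(0)=0$, the function $\psi$ is increasing and concave on $[0,1]$. If $N$ is independent of the data, the sample mean has variance $\sigma^2\nu$.

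### 2.2. Permutation Weights

The *bag* of a sample is its multiset of values. Suppose a sample has density $f$ with respect to a permutation-invariant measure. Given the bag $\{z_1,\dots,z_n\}$, the ordering $\pi$ has conditional probability
$$\frac{f(z_{\pi(1)},\dots,z_{\pi(n)})}{\sum_{\pi'}f(z_{\pi'(1)},\dots,z_{\pi'(n)})},\tag{1}$$
where tied values are labelled uniformly at random. Tibshirani et al. (2019) used this identity under weighted exchangeability. Prinster et al. (2024) showed that it gives valid conformal prediction for every $f$, including data collected with feedback.

### 2.3. Adaptive Allocation

A bandit has $K$ arms with unknown reward distributions $P_a$, means $\mu_a$ and variances $\sigma_a^2$. In round $t\le T$, a known algorithm chooses arm $A_t$ with probability $e_t(A_t\mid Z_1,\dots,Z_{t-1})$. It then observes a fresh reward $Y_t\sim P_{A_t}$. In this setting $Z_t=(A_t,Y_t)$, and $N_a$ is the total number of pulls of arm $a$.

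## 3. Related Work

**Unbiased Sequential Estimation.** Girshick et al. (1946) estimated a binomial parameter by counting lattice paths. Blackwell (1947) recast this as a conditional expectation, and Murthy (1957) used a similar average over orderings in survey sampling. DeGroot (1959) determined when the information bound is attained exactly in binomial sampling. For group sequential trials, Emerson and Fleming (1990) compared the unbiased estimator numerically with alternatives such as that of Whitehead (1986). Liu and Hall (1999) proved it optimal among unbiased estimators that adapt to truncation of the trial. Our estimator agrees with the classical construction when the rule ignores the order of the data (Remark 4.4). To our knowledge, its risk bound is new even in that case.

**Estimation from Bandit Data.** Nie et al. (2018) and Shin et al. (2021) analyze the bias and risk of sample means. Existing exact corrections include collecting held-out data and inverse propensity weighting, which requires randomization. Bowden and Trippa (2017) improve the latter by Rao–Blackwellization, and our UCB estimator is of the same type. Deshpande et al. (2018) and Hadad et al. (2021) obtain asymptotic normality without exact unbiasedness. Kalvit and Zeevi (2021) and Khamaru and Zhang (2024) show that the pull counts of UCB concentrate. Nair and Janson (2023) use weighted resampling for hypothesis tests on adaptively collected data.

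## 4. Theory and Method Contributions

### 4.1. The Role of Permutation Weights in Removing Bias

**Informal Statement of the Main Idea.** Start with the unbiased estimate $X_1$. Whenever a new observation arrives, average the *previous estimate* over those orderings of the current bag under which the experiment would still be running. Each update preserves the expectation.

If every ordering would have survived, the result is the sample mean. Otherwise the surviving orderings carry a correction that compensates for those that stopped. We show that the mean square of the correction introduced at each scale is controlled by the probability of having *already stopped*. Unlike an inverse probability weight, it does not blow up when survival is rare.

**Formal Sketch of the Main Idea.** On $\{N\ge n\}$, the first $n$ observations have density $\rho_n$ with respect to $P^{\otimes n}$. By (1), the conditional probability that $z_i$ came last is
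$$w_{n,i}(z)=\frac{\sum_{\pi:\pi(n)=i}\rho_n(z_{\pi(1)},\dots,z_{\pi(n-1)})}{\sum_{\pi}\rho_n(z_{\pi(1)},\dots,z_{\pi(n-1)})}.\tag{2}$$
These are the conformal weights of Prinster et al. (2024) for the stopped experiment, and they do not involve $P$. If the denominator vanishes, set $w_{n,i}=1/n$.

Let $z_{-i}$ denote $z$ with its $i$th entry removed. Define symmetric functions $t_n$ and the estimator $\hat\mu$ by
$$t_1(z_1)=g(z_1),\qquad t_n(z)=\sum_{i=1}^nw_{n,i}(z)\,t_{n-1}(z_{-i}),\qquad \hat\mu=t_N(Z_1,\dots,Z_N).\tag{3}$$
Thus $\hat\mu$ is a convex combination of $X_1,\dots,X_N$, with coefficients that do not depend on $g$.

### 4.2. A General Risk Bound

**Main Formal Result.**

**Theorem 4.1.** *For every stopping rule and every $P$ with $\mathbb E|X_1|<\infty$, the estimator (3) satisfies $\mathbb E\hat\mu=\mu$. If $X_1$ is $s$-sub-Gaussian, then for every integer $m\ge1$,*
$$\sqrt{\operatorname{Var}\hat\mu}\;\le\;\frac{\sigma}{\sqrt m}+22\,s\sqrt{\psi(\nu_m)}.\tag{4}$$
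*In particular, $\operatorname{Var}\hat\mu\le484\,s^2\,\nu\log(e/\nu)$.*

**Proof Sketch.** The full proof is in Appendix A. It has three parts.

1. *Updates are projections.* Each step of (3) is a conditional expectation, so it preserves the mean and contracts every convex loss.
2. *Doubling blocks.* The error splits into terms indexed by dyadic blocks of sample sizes. On runs that survive a block ending at $n$, its term has mean square at most $\mathbb E[V\mathbf 1\{N<n\}]$. Here $V$ is a finite-population variance of order $1/n$.
3. *Summation.* The terms on stopped runs telescope on disjoint events. Both contributions sum to $O(s\sqrt{\psi(\nu_m)})$ in $L^2$.

The integer $m$ appears only in the analysis, so it can be chosen using $P$.

**Corollary 4.2.** *Fix a sub-Gaussian distribution and a sequence of rules with finite means $\bar n=\mathbb EN\to\infty$. Suppose that $\mathbb P\{N<(1-\eta)\bar n\}=o(1/(\bar n\log\bar n))$ for every $\eta\in(0,1)$. Then $\limsup\bar n\operatorname{Var}\hat\mu\le\sigma^2$.*

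*Proof.* Take $m=\lfloor(1-\eta)\bar n\rfloor$. Since $\nu_m\le\mathbb P\{N<m\}$, we have $\psi(\nu_m)=o(1/\bar n)$. Apply (4) and let $\eta\to0$. ∎

This matches Wolfowitz's bound. The next result shows that, without concentration, both $\nu$ and the logarithm are necessary even if bias is allowed.

**Theorem 4.3.** *Let the observations be $\mathcal N(\mu,1)$.*

*(a) Fix any rule that is almost surely finite for every $\mu$. Averaged over $\mu\sim\mathcal N(0,1)$, the mean squared error of any estimator is at least half the average of $\nu$.*

*(b) There are rules and pairs of means, sharing an arbitrarily small value of $\nu$, such that every estimator has mean squared error at least $\nu\log(e/\nu)/60$ at one of the two means.*

The proof is in Appendix B.1.

**Remark 4.4 (The classical estimator).** Suppose the probability of continuing after $n$ observations depends only on their bag $B_n$. Given $B_n$ and $N\ge n$, the variable $X_1$ is then independent of the next decision and the next observation. Induction gives
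$$t_n=\mathbb E[X_1\mid B_n,N\ge n]=\mathbb E[X_1\mid B_n,N=n].$$
So Theorem 4.1 bounds the risk of the Girshick–Mosteller–Savage estimator for every boundary. By Jensen's inequality it also covers the estimator $\mathbb E[X_1\mid N,\bar X_N]$ used in Gaussian group sequential trials.

**Remark 4.5 (The recursion matters).** Let the data lie in $\{0,1,2\}$ and fix $n\ge2$. Set $N=1$ if $X_1=2$, and $N=n+X_1$ otherwise. Since $N$ reveals $X_1$, Blackwell's estimator $\mathbb E[X_1\mid N,B_N]$ equals $X_1$. When $P(\{2\})=0$, taking $m=n$ in (4) gives $\operatorname{Var}\hat\mu\le\sigma^2/n$.

**Limitations of the General Result.** The rule must be known. Suppose that fixed functions $u_n$ of binary data give an unbiased estimator $u_N$ under every bounded rule and every success probability $p$. Compare the rule $N\equiv n$ with the rule that takes one more observation only after the sequence $z$. This gives $u_n(z)=p\,u_{n+1}(z,1)+(1-p)\,u_{n+1}(z,0)$ for all $p$. Hence the estimate never changes, and it equals $X_1$.

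### 4.3. How to Compute the Estimator

The sums in (2) have factorially many terms, but they need not be evaluated. Start from the observed bag and repeat the following steps while its size $n$ is at least 2.

1. *Shuffle.* Put the bag in uniformly random order.
2. *Replay.* Accept the ordering with probability $\rho_n$, evaluated at its first $n-1$ entries. On rejection, return to Step 1.
3. *Delete.* Remove the last entry of the accepted ordering.

Let $X^*$ be the value of $g$ at the one remaining point. Step 2 requires only the ability to rerun the stopping rule.

**Proposition 4.6.** *Suppose $N\le T$ and $\sigma^2<\infty$. Averaged over the data, the procedure uses at most $T-1$ replays in expectation. The mean of $M$ conditionally independent copies of $X^*$ is exactly unbiased and has variance at most $\operatorname{Var}\hat\mu+\sigma^2/M$.*

The proof is in Appendix B.2.

## 5. Results for Adaptive Allocation

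With several arms, reordering one arm's rewards may make the algorithm request rewards that were never observed. Theorem 4.1 therefore does not apply, and the answer depends on the algorithm.

### 5.1. Upper Confidence Bound Sampling

Let rewards lie in $[0,1]$, and let $\bar X_{a,n}$ be the mean of the first $n$ rewards of arm $a$. Fixed-horizon UCB gives an arm with $n$ pulls the index
$$I_a(n)=\bar X_{a,n}+b(n),\qquad b(n)=\sqrt{2\log T/n},\qquad I_a(0)=\infty.$$
It pulls the arm with the largest index and breaks ties toward the smallest label. In particular, round $a\le K$ pulls arm $a$.

The data have density $f=\prod_te_t$ with respect to the permutation-invariant measure $(\sum_a\delta_a\otimes P_a)^{\otimes T}$. Let $B$ be the bag of arm–reward pairs. By (1),
$$\hat\mu_a=\mathbb E[Y_a\mid B]=\frac{\sum_\pi f(Z_{\pi(1)},\dots,Z_{\pi(T)})\,Y_{\pi(a)}}{\sum_\pi f(Z_{\pi(1)},\dots,Z_{\pi(T)})}.\tag{5}$$
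This estimator does not involve the reward distributions, and it is unbiased by the tower property.

**Theorem 5.1.** *Fix $K$ and any reward distributions on $[0,1]$, allowing tied means. Under fixed-horizon UCB, every arm satisfies*
$$\mathbb E[N_a]\operatorname{Var}\hat\mu_a\to\sigma_a^2\qquad(T\to\infty).$$
*Every estimator that is unbiased for all reward distributions has variance at least $\sigma_a^2/\mathbb EN_a$.*

The proof, in Appendix C, shows that the final bag rarely depends on the order of an arm's early rewards. No randomization or held-out data is needed.

### 5.2. An Algorithm That Rules Out Accurate Unbiased Estimation

Take two Bernoulli arms with means $p$ and $q$, and let $T\ge2$. Pull arm 1 first. After a success, pull arm 1 in every remaining round. After a failure, pull arm 2 until it first fails, and then pull arm 1 in every remaining round.

**Theorem 5.2.** *For fixed $(p,q)\in(0,1)^2$, the sample mean of arm 1 has mean squared error at most $\mathbb E[1/N_1]=(1+o(1))/T$. However, for every $T$, any estimator of $p$ that is unbiased on a nonempty open set of parameters has variance at least $p(1-p)$.*

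*Proof.* Let $X_1$ be the first reward. Given $X_1$ and the rewards of arm 2, the count $N_1$ is fixed and the other rewards of arm 1 are IID. The conditional mean squared error of the sample mean is therefore at most $1/N_1$. The number of pulls of arm 2 is dominated by a geometric variable, so $\mathbb E[1/N_1]=(1+o(1))/T$.

Now let $\tilde p$ be unbiased on an open set. Its expectation is a polynomial in $(p,q)$, so it equals $p$ identically. The conditional mean $H(p)=\mathbb E[\tilde p\mid X_1=1]$ is a polynomial in $p$ alone, because arm 2 is never pulled on that event.

When $q=1$, the event $X_1=0$ determines the entire history. Let $\gamma$ be the mean of $\tilde p$ on that history. Then
$$pH(p)+(1-p)\gamma=p\quad\text{for all }p.$$
Setting $p=0$ gives $\gamma=0$, and hence $H\equiv1$. For every $(p,q)\in(0,1)^2$, unbiasedness now forces $\mathbb E[\tilde p\mid X_1]=X_1$. Therefore $\operatorname{Var}\tilde p\ge p(1-p)$. ∎

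## 6. Discussion

After a known stopping rule, exact unbiasedness costs at most a constant factor in worst-case risk. It costs nothing to first order when the sample size concentrates. Averaging $L$ independent estimates (3) therefore gives mean squared error $O(s^2\psi(\nu)/L)$, whereas an average of stopped sample means keeps their common bias.

Adaptive allocation admits no such universal guarantee. We have not characterized the algorithms that allow efficient unbiased estimation, and Thompson sampling in particular remains open. Theorem 5.1 is asymptotic for a fixed instance, and the constant in Theorem 4.1 has not been optimized.

## References

- Blackwell, D. (1947). Conditional expectation and unbiased sequential estimation. *Ann. Math. Statist.* 18.
- Bowden, J. and Trippa, L. (2017). Unbiased estimation for response adaptive clinical trials. *Stat. Methods Med. Res.* 26.
- DeGroot, M. H. (1959). Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.* 30.
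- Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.
- Emerson, S. S. and Fleming, T. R. (1990). Parameter estimation following group sequential hypothesis testing. *Biometrika* 77.
- Girshick, M. A., Mosteller, F. and Savage, L. J. (1946). Unbiased estimates for certain binomial sampling problems with applications. *Ann. Math. Statist.* 17.
- Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.
- Kalvit, A. and Zeevi, A. (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*.
- Khamaru, K. and Zhang, C.-H. (2024). Inference with the upper confidence bound algorithm. Preprint.
- Liu, A. and Hall, W. J. (1999). Unbiased estimation following a group sequential test. *Biometrika* 86.
- Murthy, M. N. (1957). Ordered and unordered estimators in sampling without replacement. *Sankhyā* 18.
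- Nair, Y. and Janson, L. (2023). Randomization tests for adaptively collected data. Preprint.
- Nie, X., Tian, X., Taylor, J. and Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.
- Prinster, D., Stanton, S., Liu, A. and Saria, S. (2024). Conformal validity guarantees exist for any data distribution (and how to find them). *ICML*.
- Robertson, D. S. et al. (2023). Point estimation for adaptive trial designs I: A methodological review. *Stat. Med.* 42.
- Shin, J., Ramdas, A. and Rinaldo, A. (2021). On the bias, risk, and consistency of sample means in multi-armed bandits. *SIAM J. Math. Data Sci.* 3.
- Tibshirani, R. J., Barber, R. F., Candès, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.
- Weber, R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* 2.
- Whitehead, J. (1986). On the bias of maximum likelihood estimation following a sequential test. *Biometrika* 73.
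- Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.* 18.

## Appendix A. Proof of the Main Result

We write $\mathbb E[W;S]=\mathbb E[W\mathbf 1_S]$ and use two standard facts. If $\mathbb Ee^{\lambda Y}\le e^{\lambda^2v/2}$ for all $\lambda$, then integrating over $\lambda\sim\mathcal N(0,1/(2v))$ gives
$$\mathbb Ee^{Y^2/(4v)}\le\sqrt2.\tag{6}$$
For any event $S$ of positive probability, Jensen's inequality conditional on $S$ gives
$$\mathbb E[W;S]\le\mathbb P(S)\log\frac{\mathbb Ee^W}{\mathbb P(S)}.\tag{7}$$

### A.1. The Updates Are Conditional Expectations

Let $\mathcal G_n$ be generated by the bag of $Z_1,\dots,Z_n$ and by $Z_{n+1},Z_{n+2},\dots$. These σ-fields decrease in $n$. Conditioning a function of the $Z_i$ on $\mathcal G_n$ averages it over permutations of the first $n$ coordinates.

Put $E_n=\{N\ge n\}$ and $p_n=\mathbb P(E_n\mid\mathcal G_n)$. Then $p_n>0$ almost surely on $E_n$. For integrable $F$, define
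$$\Pi_nF=\begin{cases}\mathbb E[F\mathbf 1_{E_n}\mid\mathcal G_n]/p_n&\text{on }E_n,\\ F&\text{on }E_n^c.\end{cases}$$
This is conditional expectation given the σ-field of sets $(S\cap E_n)\cup(S'\setminus E_n)$, where $S\in\mathcal G_n$ and $S'$ is any event. That σ-field contains $\mathcal G_j$ for every $j\ge n$. Hence, for $j\ge n$:

- **(P1)** $\mathbb E[\Pi_nF\mid\mathcal G_j]=\mathbb E[F\mid\mathcal G_j]$.
- **(P2)** $\mathbb E[\phi(\Pi_nF)\mid\mathcal G_j]\le\mathbb E[\phi(F)\mid\mathcal G_j]$ for every convex $\phi\ge0$.
- **(P3)** $\Pi_n$ fixes every $\mathcal G_j$-measurable variable and every variable that vanishes on $E_n$.

Write $\Pi_{(j,n]}=\Pi_n\cdots\Pi_{j+1}$, with $\Pi_{(n,n]}$ the identity. We claim that
$$\hat\mu^{(n)}:=\Pi_{(1,n]}X_1=t_{N\wedge n}(Z_1,\dots,Z_{N\wedge n}).$$
This holds for $n=1$. In the inductive step, nothing changes on $E_n^c$. On $E_n$, the numerator defining $\Pi_n\hat\mu^{(n-1)}$ is the permutation average of $\rho_nt_{n-1}$, and the denominator is the permutation average of $\rho_n$. Grouping permutations by their last entry gives (3).

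By (P1), $\mathbb E\hat\mu^{(n)}=\mu$. By (P2), $\mathbb E(|\hat\mu^{(n)}|-x)_+\le\mathbb E(|X_1|-x)_+$ for all $x\ge0$, so the sequence is uniformly integrable. It converges almost surely to $\hat\mu$, and therefore $\mathbb E\hat\mu=\mu$. Moreover, (P2) and Fatou's lemma give
$$\|\hat\mu-\mu\|_2\le\|\hat\mu^{(m)}-\mu\|_2\le\frac\sigma{\sqrt m}+\|\hat\mu^{(m)}-\bar X_m\|_2.\tag{8}$$

### A.2. Decomposition into Doubling Blocks

The last term of (8) vanishes for $m=1$, so let $m\ge2$. Put $L=\lceil\log_2m\rceil$ and $n_k=\min(2^k,m)$ for $0\le k\le L$. Define
$$U_k=\Pi_{(n_{k-1},n_k]}(\bar X_{n_{k-1}}-\bar X_{n_k}),\qquad1\le k\le L.$$
The variable $\bar X_{n_k}$ is $\mathcal G_{n_k}$-measurable, so (P3) gives
$$\Pi_{(n_k,m]}U_k=\Pi_{(n_{k-1},m]}\bar X_{n_{k-1}}-\Pi_{(n_k,m]}\bar X_{n_k}.$$
These terms telescope to $\hat\mu^{(m)}-\bar X_m$. Also by (P3), $\Pi_{(n_k,m]}$ fixes $U_k\mathbf 1\{N<n_k\}$. Thus
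$$\hat\mu^{(m)}-\bar X_m=\sum_{k=1}^L\Pi_{(n_k,m]}\big(U_k\mathbf 1\{N\ge n_k\}\big)+R,\qquad R=\sum_{k=1}^LU_k\mathbf 1\{N<n_k\}.\tag{9}$$

### A.3. Runs That Survive a Block

Fix $k$ and write $j=n_{k-1}$ and $n=n_k$, so that $j<n\le2j$. Given $\mathcal G_n$, the variable $\bar X_j$ is the mean of a sample drawn without replacement. Its conditional mean is $\bar X_n$, and its conditional variance is
$$V=\Big(\frac1j-\frac1n\Big)\frac1{n-1}\sum_{i\le n}(X_i-\bar X_n)^2\le\frac2{n^2}\sum_{i\le n}(X_i-\mu)^2.$$
By (P1) and (P2), $\mathbb E[U_k\mid\mathcal G_n]=0$ and $\mathbb E[U_k^2\mid\mathcal G_n]\le V$.

The last operator applied in $U_k$ is $\Pi_n$. On $E_n$, therefore, $U_k$ equals a $\mathcal G_n$-measurable variable $u$. The conditional Cauchy–Schwarz inequality gives
$$u^2p_n^2=\mathbb E[U_k(\mathbf 1_{E_n}-p_n)\mid\mathcal G_n]^2\le Vp_n(1-p_n).$$
Hence $u^2p_n\le V(1-p_n)$. Taking expectations gives the key estimate
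$$\mathbb E[U_k^2;N\ge n]\le\mathbb E[V;N<n].\tag{10}$$

If $\nu_m=0$, then $N\ge m$ almost surely, and (9) and (10) finish the proof. Assume from now on that $\nu_m>0$.

Let $Q_k=\mathbb P\{N<n_k\}$ and $\alpha_k=Q_k/n_k$, and note that $\alpha_k\le\nu_m$. Apply (7) to $W=\sum_{i\le n}(X_i-\mu)^2/(4s^2)$, for which (6) gives $\mathbb Ee^W\le2^{n/2}$. Then
$$\mathbb E[V;N<n]\le\frac{8s^2Q_k}{n^2}\Big(\frac{n\log2}2+\log\frac1{Q_k}\Big)\le3s^2\alpha_k+\frac{8s^2\psi(\nu_m)}{n_k}.\tag{11}$$

We have $\sum_{k:n_k>N}1/n_k\le2N^{-1}\mathbf 1\{N<m\}$, so $\sum_k\alpha_k\le2\nu_m$. Also $\alpha_k\le1/n_k\le2^{1-k}$. Put $J=\lceil\log_2(1/\nu_m)\rceil$, which is at most $1.45\log(e/\nu_m)$. Using Cauchy–Schwarz for $k\le J$ and a geometric series for $k>J$,
$$\sum_k\sqrt{\alpha_k}\le\sqrt{2\nu_mJ}+3.42\sqrt{\nu_m}\le5.13\sqrt{\psi(\nu_m)}.$$
Similarly, $\sum_kn_k^{-1/2}\le3.42$. Each $\Pi_i$ contracts $L^2$, so by (10) and (11) the first sum in (9) has norm at most
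$$\big(5.13\sqrt3+3.42\sqrt8\big)s\sqrt{\psi(\nu_m)}\le19\,s\sqrt{\psi(\nu_m)}.\tag{12}$$

### A.4. Runs That Stop Within a Block

Let $S_k=\{n_{k-1}\le N<n_k\}$ and $q_k=\mathbb P(S_k)$. These events are disjoint, and $R$ vanishes outside their union.

On $S_k$, no operator $\Pi_i$ with $i>n_k$ changes any value. Hence $U_l=\bar X_{n_{l-1}}-\bar X_{n_l}$ on $S_k$ for every $l>k$. On this event, therefore,
$$R=U_k+\bar X_{n_k}-\bar X_m=R_k,\qquad\text{where }R_k:=\Pi_{(n_{k-1},n_k]}(\bar X_{n_{k-1}}-\bar X_m).$$

The variable $\bar X_{n_{k-1}}-\bar X_m$ is a linear combination of the $X_i-\mu$ whose squared coefficients sum to at most $1/n_{k-1}$. By (6) and (P2),
$$\mathbb E\exp\big(n_{k-1}R_k^2/(4s^2)\big)\le\sqrt2.$$
Since $n_{k-1}=2^{k-1}$, inequality (7) gives $\mathbb E[R_k^2;S_k]\le8s^22^{-k}\psi(q_k)$. We now use the concavity of $\psi$, together with $\psi(0)=0$ and the bound $2^{-k}<1/N$ on $S_k$:
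$$\|R\|_2^2\le8s^2\sum_k2^{-k}\psi(q_k)\le8s^2\,\psi\Big(\sum_k2^{-k}q_k\Big)\le8s^2\psi(\nu_m).\tag{13}$$

Combining (8), (9), (12) and (13) proves (4), because $19+\sqrt8<22$. Letting $m\to\infty$ gives the final assertion of Theorem 4.1. ∎

## Appendix B. Optimality and Computation

### B.1. Proof of Theorem 4.3

(a) The stopping probabilities do not involve $\mu$, so they cancel from the posterior. The posterior is therefore Gaussian with variance $1/(N+1)\ge1/(2N)$. The Bayes risk is the expectation of this variance.

(b) Fix $\beta\ge1$ and consider the means $\pm\beta$. Let $S=\{|Z_1|\le1/\beta\}$, which has the same probability $\varepsilon$ under both. Set $N=1$ on $S$ and $N=\lceil1/\varepsilon\rceil$ otherwise. Then $\varepsilon\le\nu\le2\varepsilon$, and $\varepsilon\to0$ as $\beta\to\infty$.

On $S$, the ratio of the two densities lies in $[e^{-2},e^2]$. Every real $x$ satisfies $(x-\beta)^2+(x+\beta)^2\ge2\beta^2$. The two mean squared errors of any estimator therefore sum to at least $2e^{-2}\beta^2\varepsilon$.

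With $\varphi$ the standard normal density, $\varepsilon\ge(2/\beta)\varphi(2\beta)$. This gives $\log(e/\varepsilon)\le4\beta^2$, and so $\psi(\nu)\le8\beta^2\varepsilon$. The larger of the two errors is at least $\psi(\nu)/(8e^2)\ge\psi(\nu)/60$. ∎

### B.2. Proof of Proposition 4.6

By rejection sampling, entry $i$ is deleted with probability $w_{n,i}$. Hence $\mathbb E[X^*\mid\text{data}]=\hat\mu$, by (3).

Let $\Lambda_n$ be the sub-probability law of the bag of $Z_1,\dots,Z_n$ on $\{N\ge n\}$. We claim that the procedure's bag of size $n$ also has law $\Lambda_n$ on that event. This is immediate for $n=T$.

Suppose it holds for $n$. Since (2) is the true conditional law of the last observation, the procedure's next bag has, on $\{N\ge n\}$, the same law as the true bag of size $n-1$. On $\{N=n-1\}$ the two bags coincide. Adding the two cases proves the claim for $n-1$.

The measure $\Lambda_n$ has density $p_n$ with respect to the law of an IID bag, and $p_n$ is also the acceptance probability. The expected number of replays at size $n$ is therefore $\int p_n^{-1}\,d\Lambda_n\le1$. Summing over $n=2,\dots,T$ gives the stated cost.

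For $n=1$, the claim says that $X^*$ has the law of $X_1$. Averaging $M$ copies thus adds variance $\mathbb E\operatorname{Var}(X^*\mid\text{data})/M\le\sigma^2/M$. ∎

## Appendix C. Proof of Theorem 5.1

Give each arm an independent infinite sequence of IID rewards, read in order. Fix an arm $a$ and write $X_i$ for its $i$th reward, so that $\hat\mu_a=\mathbb E[X_1\mid B]$.

Let $B^{(m)}$ be the final bag of a modified run in which $I_a(n)$ is replaced by $\infty$ for $n<m$. Let $\mathcal H_m$ be generated by the bag of $X_1,\dots,X_m$ and by all other rewards. If $m\le T-K$, the modified run uses all of $X_1,\dots,X_m$, and its decisions depend on them only through their sum. So $B^{(m)}$ is $\mathcal H_m$-measurable.

### C.1. The Final Bag Forgets the Early Order

**Lemma C.1.** *If $m\le T-K$ and $\mathbb E[D\mid\mathcal H_m]=0$, then*
$$\|\mathbb E[D\mid B]\|_1\le2\,\mathbb E\big[|D|;B\ne B^{(m)}\big].$$

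*Proof.* Let $h(B)$ be the sign of $\mathbb E[D\mid B]$, with $|h|\le1$ everywhere. Since $\mathbb E[Dh(B^{(m)})]=0$, the left side equals $\mathbb E[D(h(B)-h(B^{(m)}))]$. ∎

The next lemma uses the running minimum of an index, a device familiar from Weber's (1992) treatment of the Gittins index.

**Lemma C.2.** *Suppose $m\le m'<N_a$ and $I_a(m')<I_a(n)$ for all $n<m$. Then $B=B^{(m)}$.*

*Proof.* The level $\ell=\min_{n\le m'}I_a(n)$ is the same for both runs. For $a'\ne a$, let $h_{a'}$ be the first count at which arm $a'$ would lose to arm $a$ holding index $\ell$, taking the tie-breaking rule into account.

Consider the original run up to the $(m'+1)$th pull of arm $a$. No arm $a'$ can be pulled at count $h_{a'}$, because the index of $a$ is at least $\ell$ throughout. On the other hand, arm $a$ is pulled at some point while its index equals $\ell$, and by then every $a'$ must have reached $h_{a'}$. So each $h_{a'}$ is finite, and the counts just before the $(m'+1)$th pull are exactly $m'$ and $(h_{a'})_{a'\ne a}$.

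In the modified run, continued beyond $T$ if necessary, the same upper bounds on the counts force that pull to occur. The same argument then gives the same counts, and hence the same round. From that round on the two runs agree, so their final bags agree. ∎

### C.2. Pull Counts

Let $\mu_*$ be the largest mean, let $r$ be the number of arms attaining it, and put $\Delta_a=\mu_*-\mu_a$. Define
$$n_*=\begin{cases}T/r&\text{if }\Delta_a=0,\\2\log T/\Delta_a^2&\text{if }\Delta_a>0.\end{cases}$$
For $c\in(0,1)$, put $\kappa=((1+c)/(1-c))^2$ and
$$\mathcal E_c=\{|\bar X_{a',n}-\mu_{a'}|\le c\,b(n)\text{ for all }a'\text{ and all }1\le n\le T\}.$$
Hoeffding's inequality and a union bound give $1-\mathbb P(\mathcal E_{3/4})\le2KT^{-5/4}$. The law of the iterated logarithm gives $\mathbb P(\mathcal E_c)\to1$ for every fixed $c$.

On $\mathcal E_c$, every index satisfies
$$\mu_{a'}+(1-c)b(n)\le I_{a'}(n)\le\mu_{a'}+(1+c)b(n).\tag{14}$$
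Optimal arms then have indices above $\mu_*$. A suboptimal arm $a'$ is therefore pulled at most $1+2(1+c)^2\log T/\Delta_{a'}^2$ times, and some optimal arm is pulled at least $T/r-O(\log T)$ times. Comparing indices at that arm's last pull gives
$$(1-c)\,b(N_a)\le\Delta_a+(1+c)\,b\big(T/r-O(\log T)\big).$$
Whether or not $\Delta_a=0$, it follows that
$$N_a\ge(1-o(1))\,n_*/\kappa\quad\text{on }\mathcal E_c,\tag{15}$$
where the $o(1)$ term is deterministic.

These bounds also give
$$\mathbb EN_a\le(1+o(1))\,n_*.\tag{16}$$
For a suboptimal arm, use its upper bound on $\mathcal E_c$, the bound $1+4n_*$ on $\mathcal E_{3/4}\setminus\mathcal E_c$, and the bound $T$ elsewhere. For an optimal arm, apply (15) to the other $r-1$ optimal arms. In both cases, let $c\to0$ after $T\to\infty$.

Now set $m(c)=\lfloor n_*/\kappa^3\rfloor$ and $m'=\lceil\kappa\,m(c)\rceil$. For large $T$ we have $1\le m(c)\le T-K$, and (15) gives $m'<N_a$ on $\mathcal E_c$. By (14), for $n<m(c)$,
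$$I_a(m')\le\mu_a+(1-c)\,b(m(c))<I_a(n).$$
Lemma C.2 therefore shows that, for large $T$,
$$B=B^{(m(c))}\quad\text{on }\mathcal E_c.\tag{17}$$

### C.3. The Variance

Fix $c<3/4$. Let $m_1=m(3/4)$ and $m_2=m(c)$, so that $m_1\le m_2$. Put $D_1=X_1-\bar X_{m_1}$ and $D_2=\bar X_{m_1}-\bar X_{m_2}$. Then $\mathbb E[D_i\mid\mathcal H_{m_i}]=0$ for $i=1,2$. With $G_i=\mathbb E[D_i\mid B]$,
$$\hat\mu_a-\mu_a=G_1+G_2+\mathbb E[\bar X_{m_2}-\mu_a\mid B].$$

For the first term, $|D_1|\le1$. Lemma C.1 and (17) give
$$\|G_1\|_2^2\le\|G_1\|_1\le4KT^{-5/4}=o(1/n_*).$$

For the second term, the rewards are bounded and $m_1$ is of order $n_*$, so $\|G_2\|_4\le\|D_2\|_4=O(n_*^{-1/2})$. Lemma C.1, (17) and Cauchy–Schwarz give
$$\|G_2\|_1\le2\|D_2\|_2\sqrt{1-\mathbb P(\mathcal E_c)}=o(n_*^{-1/2}).$$
By Hölder's inequality, $\|G_2\|_2\le\|G_2\|_1^{1/3}\|G_2\|_4^{2/3}=o(n_*^{-1/2})$.

The third term has norm at most $\sigma_a/\sqrt{m_2}$. Hence $\limsup n_*\operatorname{Var}\hat\mu_a\le\kappa^3\sigma_a^2$. Letting $c\to0$ and using (16), we obtain $\limsup\mathbb E[N_a]\operatorname{Var}\hat\mu_a\le\sigma_a^2$.

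The lower bound is the usual Cramér–Rao argument, and it is trivial if $\sigma_a=0$. For $|\lambda|<1$, replace $P_a(dx)$ by $(1+\lambda(x-\mu_a))P_a(dx)$, which has mean $\mu_a+\lambda\sigma_a^2$. Any unbiased $\tilde\mu$ satisfies
$$\mathbb E\Big[\tilde\mu\prod_{i\le N_a}\big(1+\lambda(X_i-\mu_a)\big)\Big]=\mu_a+\lambda\sigma_a^2.$$
Comparing coefficients of $\lambda$ gives $\mathbb E[\tilde\mu S]=\sigma_a^2$, where $S=\sum_{t\le T}\mathbf 1\{A_t=a\}(Y_t-\mu_a)$. This martingale sum has mean zero and variance $\sigma_a^2\,\mathbb EN_a$. Cauchy–Schwarz gives $\operatorname{Var}\tilde\mu\ge\sigma_a^2/\mathbb EN_a$. Applying this to $\hat\mu_a$ completes the proof. ∎
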